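# Annotating Without Knowing the Training Path: Competitive Gradient Estimation by Pseudo-Label Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning for agents selects tasks whose expert trajectories are expected to affect training, but it is unclear how close such a rule can come to the best possible use of annotations. We study this question when the goal is to supply the full-pool gradient, within $\varepsilon$, at every step of a training run. We assume bounded gradients, a known set of at most $C$ possible trajectories per task, and annotations drawn independently from an arbitrary stochastic expert. The benchmark is the best adaptive strategy that is told all checkpoints in advance and must be accurate for every expert. We give one rule, based on joint perturbations of pseudo-labels, that matches this benchmark on every pool and training run up to a factor $\log^2 C$ and polylogarithmic factors in both annotation count and accuracy. It needs no convexity, smoothness, realizability, or bound on the number of parameters. The general rule is not computationally efficient. With two possible annotations per task, it reduces to polynomially many convex programs.

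## 1 Introduction

Expert trajectories are expensive, while a pool of unannotated tasks is comparatively cheap. Anonymous (2027) proposes to select tasks by *Pseudo-Influence*, the parameter displacement caused by inserting a pseudo-labeled trajectory. That work proves, without convexity, that a checkpoint-based estimator approximates this displacement. Its experiments address a larger question: how few annotations can stand in for the fully annotated pool?

For a single checkpoint, this is a problem of experimental design. For a whole run, the informative tasks change with the checkpoints, and the checkpoints depend on earlier annotations. **A score assigned to each task separately does not resolve this problem.** There are two reasons: (1) *idiosyncratic influence*, where a large gradient has almost no effect on the pool average; and (2) *annotation feedback*, where reused annotations become correlated with the gradients they must estimate. Sec. 2 explains both.

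We introduce **joint pseudo-influence**. The rule searches for many small perturbations of the current pseudo-labels whose effects on the gradient are well separated. It then raises each task's annotation rate according to how much these perturbations change that task. Our contributions are threefold:

- We show that the rule competes, on every pool and training run, with every strategy that knows the checkpoints in advance and is accurate for all experts (Theorem 3.3). For bounded gradients and at most $C$ trajectories per task, the overhead is $\log^2 C$, together with polylogarithmic losses in count and accuracy.
- We prove a lower bound that converts the rule's own decisions into a hard instance for every adaptive strategy (Proposition 1). We also give a procedure that reuses annotations while the sampling rates change (Proposition 2).
- For two possible annotations per task, such as a preference between two given rollouts, we obtain the same guarantee from polynomially many convex programs (Theorem 3.4).

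Appendix A discusses earlier work and the ideas we borrow from it.

## 2 Why Per-Task Scores Fall Short

**(1) Idiosyncratic influence.** Consider $N$ tasks with annotations $y\in\{\pm1\}$ and loss $y\langle v_x,\theta\rangle$. A uniformly random set $K$ of $N^{2/3}$ tasks shares the direction $v_x=e_0$. Every other task has its own orthonormal direction $e_x$. We want the pool gradient within $\varepsilon=N^{-1/3}/2$.

Tasks outside $K$ contribute at most $N^{-1/2}$ in total. For $1\le\kappa\le N^{1/6}/4$, therefore, $O(\kappa^2)$ annotations from $K$ give accuracy $\varepsilon/\kappa$.

Until a task in $K$ is annotated, however, every unlabeled task has the same Pseudo-Influence. Its gradient has unit norm and is orthogonal to the mean labeled gradient. A rule that selects by this score alone reaches $K$ within $m$ annotations with probability at most $mN^{-1/3}$. Before doing so, it cannot tell whether the expert answers $+1$ or $-1$ throughout $K$. It needs $\Omega(N^{1/3})$ annotations.

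**(2) Annotation feedback.** An importance-weighted estimate is unbiased at a fixed checkpoint. It need not be unbiased at a checkpoint trained on the same annotations. Buying fresh annotations at every step removes this dependence, but multiplies the cost by the number of steps. General guarantees for reusing a passive sample cost at least order $\varepsilon^{-2}$, which is $N^{2/3}$ in this example.

## 3 Method

Sec. 3.1 defines the benchmark and the score. Sec. 3.2 states the guarantees, and Sec. 3.3 gives the acquisition loop.

### 3.1 Definition of Joint Pseudo-Influence

The pool has $N$ tasks. Task $x$ has a known set $\mathcal Y_x$ of at most $C$ trajectories, where $C\ge2$. Put $b=\log(2C)$. For token strings over a fixed vocabulary, $b$ is proportional to the maximum length.

Let $\mathcal P$ be the set of families $P=(P_x)_x$, where $P_x$ is a distribution on $\mathcal Y_x$. The expert is an unknown $P\in\mathcal P$. Each annotation of $x$ is a fresh draw from $P_x$, which includes the randomness of both the expert and the environment. Pseudo-labels are another element $q\in\mathcal P$.

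At step $t=1,\dots,T$, a trainer presents a function $g_t(x,y)\in\mathbb R^p$ with $\|g_t(x,y)\|_2\le G$. The main example is $g_t(x,y)=\nabla\ell(x,y;\theta_t)$. For $P'\in\mathcal P$, write

$$g_t(P')=\frac1N\sum_x\mathbb E_{y\sim P'_x}\,g_t(x,y).$$

The learner buys annotations and returns pseudo-labels $q_t$, aiming for $\|g_t(q_t)-g_t(P)\|\le\varepsilon$. The trainer may choose $g_t$ using $q_1,\dots,q_{t-1}$, its own randomness, and even knowledge of $P$. It does not see the raw annotations.

**Definition 3.1 (Known-path benchmark).** $\mathrm{OPT}_\varepsilon(g_1,\dots,g_t)$ is the least $m$ for which some randomized strategy, given $g_1,\dots,g_t$, makes at most $m$ adaptively chosen annotations and returns estimates satisfying

$$\Pr\big[\|\hat g_i-g_i(P')\|\le\varepsilon\big]\ge\tfrac23\qquad\text{for every expert }P'\in\mathcal P\text{ and every }i\le t.$$

The strategy may use any estimator and unlimited computation.

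Fix $0<\varepsilon\le G$ and $0<\delta<1$. For a sufficiently large absolute constant $c_0$, let

$$\Lambda=c_0\log\frac{2NTbG}{\varepsilon\delta}.$$

We use two accuracies, $\varepsilon_1=\Theta(\varepsilon/\Lambda)$ and $\varepsilon_0=\Theta(\varepsilon/\Lambda^5)$, specified in Appendix B. The letter $c$ denotes absolute constants.

The learner maintains an annotation rate $n_x>0$ for each task. With $h^2(\mu,\nu)=\frac12\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$, define

$$d_n^2(P',q)=\sum_x n_x\,h^2(P'_x,q_x).$$

This measures how visible a perturbation of the pseudo-labels is at the current rates.

**Definition 3.2 (Joint pseudo-influence).** A *packing* for $g_t$ is a family $P^1,\dots,P^J\in\mathcal P$, with $J\ge2$, whose gradients $g_t(P^j)$ are pairwise more than $\varepsilon_1$ apart. The joint pseudo-influence of task $x$ in this packing is

$$\mathcal I_x=\frac1J\sum_{j=1}^J h^2(P^j_x,q_x).$$

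The packing is *cheap* if $\sum_x n_x\mathcal I_x<\log J$.

### 3.2 Guarantees

The rule raises the rates until no cheap packing remains. It then checks the pseudo-labels against the annotations. The following two results control these steps.

**Proposition 1 (Every raise is justified).** In every run of Algorithm 1, whatever pseudo-labels occur, there are at most $2e^\Lambda$ raises. Throughout step $t$,

$$\sum_x n_x\le\min\big\{e^\Lambda,\ 1+c\,b\Lambda^3\,\mathrm{OPT}_{\varepsilon_0}(g_1,\dots,g_t)\big\}.$$

A *coded list* is a finite family of nonempty closed convex sets $H\subseteq\mathcal P$, with lengths $\lambda(H)$ satisfying $\sum_H e^{-\lambda(H)}\le1$.

**Proposition 2 (Annotation reuse).** There is a procedure that maintains pseudo-labels $q$ for a caller of the following kind. The caller starts at $n_x=1/N$, makes finitely many rate increases with $\sum_xn_x\le e^\Lambda$, and submits coded lists until $T$ have been accepted. Its moves may depend on $P$ and on the procedure's earlier outputs. With probability at least $1-\delta$:

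1. Fewer than $e^{3\Lambda}$ submissions occur.
2. At all times, at most $c\,b\Lambda^7\sum_xn_x$ annotations have been bought.
3. Whenever a list is accepted, each listed set $H$ that contains $P$ also contains some $P'$ with $d_n^2(P',q)\le(\lambda(H)+\Lambda)/\Lambda^2$.

#### 3.2.1 Competitive guarantee

**Theorem 3.3.** *For every pool, expert, and trainer as in Sec. 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|g_t(q_t)-g_t(P)\|\le\varepsilon\qquad\text{for all }t\le T,$$

*and the number of annotations bought by the end of each step $t$ is at most*

$$c\,b^2\Lambda^{10}\Big(1+\mathrm{OPT}_{\varepsilon/(c\Lambda^5)}(g_1,\dots,g_t)\Big).$$

The benchmark is evaluated on the functions that actually occur in the run. The algorithm is not given its value. The number of parameters does not enter the bound, and the number of steps enters the overhead only logarithmically.

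#### 3.2.2 Complexity

The general rule searches over packings and may submit exponentially long lists. Both can be avoided for binary annotations.

**Theorem 3.4.** *If $|\mathcal Y_x|=2$ for every task, a variant of Algorithm 1 has the guarantee of Theorem 3.3. It uses polynomially many real operations and exact solutions of polynomial-size convex programs. The polynomials are in $N,T,p,G/\varepsilon$, and $1/\delta$.*

Appendix B proves both propositions and both theorems.

### 3.3 Active Learning with Joint Pseudo-Influence

**Algorithm 1.**

**Input:** the sets $\mathcal Y_x$ and the parameters $T,G,\varepsilon,\delta$.

Set $n_x=1/N$ and initialize the reuse procedure. For $t=1,\dots,T$:

1. Receive $g_t$.
2. *Score and annotate.* While a cheap packing exists at the current $q$ and $n$, set $n_x\leftarrow n_x(1+\mathcal I_x)$ for all $x$. After each raise, the reuse procedure buys annotations at the new rates and refreshes $q$.
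3. *Check.* Submit the coded list of halfspaces from Appendix B.3. If it is rejected, the procedure updates $q$; return to line 2.
4. Output $q_t=q$.

### 3.4 Discussion

Definition 3.2 combines influence and diversity. Separation requires the perturbations to affect training. The term $\log J$ gives more weight to tasks that can move the gradient in many distinguishable ways. Perturbations act on the whole pool, so small effects that share a direction add up, while unrelated effects contribute little.

Theorem 3.3 loses a factor $b^2$. With one task and scalar $g_t$, our problem is adaptive data analysis on a domain of size $C$. The lower bound of Lyu & Talwar (2024) for that problem contains a factor $\sqrt b$, whereas $\mathrm{OPT}_\varepsilon=O(G^2/\varepsilon^2)$. We do not determine the best exponent of $b$.

## 4 Consequences

### 4.1 Non-Convex Training

Let $F(\theta)=\frac1N\sum_x\mathbb E_{P_x}\ell(x,y;\theta)$ be $\beta$-smooth and bounded below. Train by $\theta_{t+1}=\theta_t-g_t(q_t)/\beta$. On the event in Theorem 3.3, smoothness gives

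$$F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2-\varepsilon^2}{2\beta}.$$

Summing yields

$$\frac1T\sum_{t=1}^T\|\nabla F(\theta_t)\|^2\le\frac{2\beta(F(\theta_1)-\inf F)}{T}+\varepsilon^2 .$$

This is the standard guarantee for the fully annotated pool, plus $\varepsilon^2$.

### 4.2 Comparison with Influence-Weighted Sampling

Let $\gamma_{t,x}=\max_{y,y'}\|g_t(x,y)-g_t(x,y')\|$. Sample tasks from a distribution $\pi$, and importance-weight the difference between the annotated gradient and that of a fixed pseudo-label. Chebyshev's inequality gives

$$\mathrm{OPT}_\varepsilon\le1+\frac3{\varepsilon^2}\inf_\pi\max_t\sum_x\frac{\gamma_{t,x}^2}{N^2\pi_x}.$$

Up to its overhead, Algorithm 1 therefore matches this bound for the best sampling distribution in hindsight. It can do much better. In Sec. 2, the bound is of order $N^{2/3}$, while Algorithm 1 uses $\operatorname{polylog}N$ annotations for polynomial $T$ and $1/\delta$.

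## 5 Conclusion

For bounded gradients and finite trajectory sets, perturbing pseudo-labels jointly gives an acquisition rule that competes with the best known-path strategy, up to the losses in Theorem 3.3. The perturbations that cause the rule to buy annotations also prove that every strategy in the benchmark needs nearly as many.

## Limitations

The comparison gives the benchmark a stricter accuracy target, and on some pools a small change in accuracy changes OPT substantially. The benchmark must work for every stochastic expert, so it cannot exploit a prior or realizability. We control gradients along the path actually taken. We do not claim closeness to the parameters of a separate full-pool run, or a guarantee on task success. The logarithmic exponents are large, the general algorithm is inefficient, and we report no experiments.

## A Detailed Related Works

### A.1 Active Learning

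Gradient-based acquisition includes expected gradient length (Settles & Craven, 2008), BADGE (Ash et al., 2020), and Pseudo-Influence (Anonymous, 2027). Zrnic & Candès (2024) and Chae et al. (2026) derive variance-minimizing annotation probabilities for a fixed estimand. Price & Zhou (2023) compete with the optimal active learner for binary classification, with overhead logarithmic in the size of the hypothesis class. Our objective is gradient estimation, and our overhead does not depend on the model class.

### A.2 Adaptive Data Analysis

Maintaining synthetic data and correcting it after failed checks comes from Hardt & Rothblum (2010). Bassily et al. (2016) give population guarantees, and Ghazi et al. (2024) handle vector queries without dependence on dimension. Gribelyuk et al. (2026) answer $k$ adaptive queries with $\tilde O(\sqrt k/\varepsilon+1/\varepsilon^2)$ samples by learning weights that correct a reused sample. Our weights $w_l$ serve the same purpose. We analyze them by description length, following Dwork et al. (2015). Nikolov & Tang (2026) obtain error bounds in terms of a factorization norm of the query class.

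These works take a given dataset or a passive sample. Theorem 3.3 chooses where to sample and compares its cost with the optimum for the realized queries.

### A.3 Estimation and Design

Local entropy and tests between convex sets are classical (Le Cam, 1973; Birgé, 1983). Our multiplicative raises follow online covering (Alon et al., 2009). The convex program in Appendix B.4 is the linear-recovery program of Juditsky & Nemirovski (2018). Adaptive sampling can give polynomial gains in other linear estimation problems (Heinrich, 2024), so Lemma B.1 has to treat adaptive strategies explicitly.

## B Proofs

Constants denoted by $c$ do not depend on $c_0$. We take $c_0$ large enough that $\Lambda$ exceeds every absolute constant needed below, and that

$$\mathsf p(\Lambda)\,\big(2NTbG/(\varepsilon\delta)\big)^2\le e^\Lambda$$

for each of the finitely many polynomials $\mathsf p$ that occur. With $c_1\ge1$ the absolute constant in Appendix B.3, set

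$$\varepsilon_1=\frac{\varepsilon}{15c_1\Lambda},\qquad D=\lceil200\Lambda\rceil,\qquad\varepsilon_0=\frac{\varepsilon_1}{48\Lambda^2D^2}.$$

We use the facts that $h$ is a metric and $h^2$ is jointly convex. For probability distributions we also use (Birgé & Massart, 1998)

$$\mathrm{KL}(\mu\|\nu)\le2\big(2+\log\|\mu/\nu\|_\infty\big)\,h^2(\mu,\nu).\tag{1}$$

All arbitrary choices follow fixed deterministic rules. Notation introduced in a subsection is local to it.

### B.1 Proof of Proposition 1

**Lemma B.1 (Superposition).** *Let $m=\mathrm{OPT}_{\varepsilon_0}(g_1,\dots,g_t)$ and $M\le2e^\Lambda$. For each $i\le M$, let $(P^{ij})_{j\le J_i}$ be a packing for some $g_{t_i}$ with $t_i\le t$, and let $q^i\in\mathcal P$. Suppose that, for uniform $j$,*

$$\sum_{i=1}^M\mathbb E_j\,h^2(P^{ij}_x,q^i_x)\le5\Lambda\qquad\text{for every task }x.$$

*Then $\sum_i\log J_i\le c\,b\Lambda^3m$.*

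*Proof.* We plant many perturbations in a single expert, so that each annotation gives information about only a few of them.

**Splitting the packings.** Let $a(i,j,x)$ be the smallest integer power of two that is at least $\max\{h^2(P^{ij}_x,q^i_x),1/M\}$. For each power of two $a\in[1/M,1]$, let $\rho(i,x,a)$ be the smallest power of two that is at least $\max\{\Pr_j[a(i,j,x)=a],1/M\}$.

There are $K\le4\Lambda^2$ possible classes $\kappa=(a,\rho)$. Define

$$X_{i\kappa}=\{x:\rho(i,x,a)=\rho\},\qquad S_{ij\kappa}=\{x\in X_{i\kappa}:a(i,j,x)=a\}.$$

For fixed $i,j$, the sets $S_{ij\kappa}$ partition the pool. Let $v_{i\kappa}(j)$ be the contribution of $S_{ij\kappa}$ to $g_{t_i}(P^{ij})-g_{t_i}(q^i)$. Then

$$\sum_\kappa v_{i\kappa}(j)=g_{t_i}(P^{ij})-g_{t_i}(q^i).\tag{2}$$

If $x\in X_{i\kappa}$, then

$$a\rho\le2\,\mathbb E_j\,a(i,j,x)+2/M\le4\,\mathbb E_jh^2(P^{ij}_x,q^i_x)+6/M.$$

Consequently,

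$$\sum_{i:\,x\in X_{i\kappa}}a\rho\le20\Lambda+6.\tag{3}$$

**Amplifying the strategy.** Repeat the optimal strategy $O(\log(20K))$ times. For each gradient, choose an estimate within $2\varepsilon_0$ of more than half of the estimates, if there is one. This gives error at most $3\varepsilon_0$ with failure probability at most $1/(20K)$. It uses $m'\le c\Lambda m$ annotations.

**The planted expert.** Fix $\kappa=(a,\rho)$. Select each packing independently with probability $a\rho$. Give each selected packing $i$ exactly $1/\rho$ *copies*. Each copy $\omega$ has an independent uniform index $j_\omega\le J_i$, and it *touches* the tasks in $S_{ij_\omega\kappa}$.

At task $x$, fill a $D\times D$ table of distributions as follows.

- Assign one row to each of the first $D$ selected packings with $x\in X_{i\kappa}$. Fill unused rows with the uniform distribution on $\mathcal Y_x$.
- In the row of packing $i$, enter $P_x^{ij_\omega}$ for each of its first $D$ copies that touch $x$. Fill the rest of that row with $q^i_x$.

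Let $\Pi_x$ be the equal mixture of the uniform distribution and the table's average. Let $\Pi^{-\omega}$ be the expert obtained by the same construction with copy $\omega$ deleted. It does not depend on $j_\omega$.

**Information per annotation.** Deleting $\omega$ changes $\Pi_x$ only if $\omega$ has an entry at $x$. Up to reordering, that entry is then replaced by $q^i_x$ or by the entry of another copy. The old and new entries are both within $h^2\le a$ of $q^i_x$. Thus $h^2(\Pi_x,\Pi_x^{-\omega})\le4a/(2D^2)$.

At most $D^2$ copies have entries at $x$, and all probabilities are at least $1/(2C)$. By (1),

$$\sum_\omega\mathrm{KL}(\Pi_x\|\Pi_x^{-\omega})\le12ab\qquad\text{for every }x.$$

Let $Y$ be the transcript of the amplified strategy on $\Pi$. The last bound holds for whichever task the strategy chooses. The chain rule for KL therefore gives, for every fixed selection of packings,

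$$\sum_\omega I(j_\omega;Y\mid j_{-\omega})\le\sum_\omega\mathbb E\,\mathrm{KL}\big(\mathrm{Law}_\Pi Y\,\|\,\mathrm{Law}_{\Pi^{-\omega}}Y\big)\le12abm'.\tag{4}$$

**A channel for each packing.** Condition on packing $i$ being selected, and fix one of its copies $\omega$. The experiment defines a channel from $j_\omega$ to the output consisting of the selection, $j_{-\omega}$, and $Y$. Choose the copy whose channel has the least mutual information, and call that information $I_{i\kappa}$.

Packing $i$ is selected with probability $a\rho$ and has $1/\rho$ copies. Averaging (4) over the selection gives

$$\sum_iI_{i\kappa}\le12bm'.\tag{5}$$

Suppose packing $i$ receives a row at every task in $X_{i\kappa}$, and none of its rows overflows. Then

$$g_{t_i}(\Pi)-g_{t_i}(\Pi^{-\omega})=v_{i\kappa}(j_\omega)/(2D^2).$$

At any task, the number of other packings competing for rows has mean at most $20\Lambda+6$, by (3). The number of touching copies of $i$ has mean at most one. A sum of independent indicators with mean at most $D/6$ reaches $D$ with probability at most $2^{-D}$. The supposition thus fails with probability at most $2N2^{-D}\le1/(20K)$.

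The channel output determines $\Pi^{-\omega}$. It therefore estimates $v_{i\kappa}(j_\omega)$ within $6D^2\varepsilon_0$, except with probability $1/(10K)$.

**Decoding.** Send one uniform index $j\le J_i$ through all $K$ channels independently. By (2), the outputs estimate $g_{t_i}(P^{ij})$ within $6KD^2\varepsilon_0\le\varepsilon_1/2$ with probability at least $0.9$. Such an estimate identifies $j$. Conditional independence of the outputs and Fano's inequality give

$$\sum_\kappa I_{i\kappa}\ge0.9\log J_i-0.33\ge0.4\log J_i.$$

Sum over $i$ and apply (5). ∎

*Proof of Proposition 1.* We use only two properties of a raise:

- **(R1)** There are a packing and a base point $q'\in\mathcal P$ such that $\mathbb E_jh^2(P^j_x,q'_x)\le\mathcal I_x\le1$ for all $x$.
- **(R2)** For that packing, $\sum_xn_x\mathcal I_x\le8\log J$.

Let $\Phi=1+8\sum_i\log J_i$, summed over the raises so far. By (R2), $\sum_xn_x\le\Phi$.

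Suppose $\Phi\le e^\Lambda$ before a raise. Including that raise, there are at most $2e^\Lambda$ packings. Since $u\le\log_2(1+u)$ on $[0,1]$, the scores of any task sum to at most $\log_2(Ne^\Lambda)+1\le5\Lambda$. By (R1), Lemma B.1 applies. After the raise,

$$\Phi\le1+cb\Lambda^3\,\mathrm{OPT}_{\varepsilon_0}(g_1,\dots,g_t).$$

Uniform sampling gives $\mathrm{OPT}_{\varepsilon_0}\le\lceil3G^2/\varepsilon_0^2\rceil$, so the right side is at most $e^\Lambda$. Induction completes the proof. ∎

### B.2 Proof of Proposition 2

The procedure keeps $L$ independent samples. Each level learns to predict one sample from the preceding sample. We show that the corrections decrease geometrically with the level, so the last sample never affects the run.

**Samples.** Let

$$Z=\{(x,i,y):1\le i\le\lceil Ne^\Lambda\rceil,\ y\in\mathcal Y_x\},\qquad\mu(x,i,y)=P_x(y)/N.$$

Write $\mu[f]=\sum_z\mu(z)f(z)$, and likewise for other measures. Set

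$$L=\lceil2\Lambda\rceil,\quad\sigma=\frac1{768L^2\Lambda^2},\quad r=\frac\sigma{|Z|},\quad A=\log\frac3r,\quad\alpha=\frac1{10AL},\quad s=\frac{10}{\alpha\sigma}.$$

Then $A\le b+4\Lambda$ and $sL\le cb\Lambda^7$.

For $l=1,\dots,L$, let the counts $sS_l(z)$ be independent Poisson variables with means $s\mu(z)$. Put $S_0=0$. A cell $(x,i)$ is *active* when $i\le\lceil Nn_x\rceil$. When it becomes active, we reveal its counts by buying $\mathrm{Poisson}(s/N)$ annotations of $x$ for each level. Inactive cells are never read. Write $\tilde n_x=\lceil Nn_x\rceil/N\in[n_x,2n_x]$.

**State.** Each level holds a function $w_l$ on $Z$, initially $1$, and a measure $R_l$, initially $r$ at every point. Put

$$W_l=\prod_{k>l}w_k,\qquad Q=\sum_{l=1}^LW_lR_l.$$

Let $\nu(x,y)$ be the sum of $Q(x,i,y)$ over active cells. The pseudo-label $q_x$ is $\nu(x,\cdot)$, normalized. By Cauchy–Schwarz, $q$ minimizes $h(\tilde nq,\nu)$ over $\mathcal P$, where $\tilde nq$ denotes the measure $\tilde n_xq_x(y)$.

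**Tests.** Give each submitted set the length $\mathrm{len}(H)=4\Lambda+\lambda(H)$. Add the set $\mathcal P$ to the list, with length $4\Lambda$. For functions $f(x,y)\in[-1,1]$, define

$$\Psi(P',f)=2(\tilde nP'-\nu)[f]-(\tilde nP'+\nu)[f^2].$$

Pointwise maximization gives

$$\max_f\Psi(P',f)=\sum_{x,y}\frac{(\tilde nP'-\nu)^2}{\tilde nP'+\nu}\ge2h^2(\tilde nP',\nu).$$

Since $\Psi$ is affine in $P'$ and concave in $f$, the minimax theorem provides $f_H$ with

$$\min_{P'\in H}\Psi(P',f_H)\ge2\min_{P'\in H}h^2(\tilde nP',\nu).\tag{6}$$

Let $\phi=f_H/(24L)$ on active cells, and $\phi=0$ elsewhere. Define

$$\phi_L=\phi,\qquad\phi_{l-1}=w_l(e^{\phi_l}-1).$$

Level $l$ *fires* on $H$ if

$$S_l[\phi_l]-S_{l-1}[\phi_{l-1}]-R_l[e^{\phi_l}-1]>\sigma\,\mathrm{len}(H).\tag{7}$$

Check the sets and levels in a fixed order. At the first firing, reject the list and update

$$R_l\leftarrow R_le^{\phi_l},\qquad w_l\leftarrow\min\{w_le^{\phi_l},\,1+1/L\}.$$

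Accept if nothing fires. Stop the run if it reaches $\lfloor e^{3\Lambda}\rfloor$ submissions.

**Step 1: summing the firings.** Let $E_l$ be the total length of the firings at level $l$, with $E_{l}=0$ for $l=L+1$. Let $F_l$ be the sum of the functions $\phi_l$ over those firings. Let $\bar F_l$ be $F_l$ clipped to $[-2,A]$.

The terms involving $R_l$ in (7) telescope to $r\sum_ze^{F_l(z)}-\sigma$. Suppose $S_l(z)\le3$ for every $z$. Then $re^{F_l}\ge S_l\cdot(F_l-A)_+$, and hence

$$S_l[F_l]-\sum_{\text{firings}}R_l[e^{\phi_l}-1]\le S_l[\bar F_l]+\sigma.\tag{8}$$

For the terms involving $w_l$, fix a point $z$ and $d\in[-1,1/L]$. Consider the nonnegative potential

$$(1+d)\log\frac{1+d}{w}-(1+d)+w.$$

It is at most $d^2$ at $w=1$. Replacing $w$ by $we^{\phi_l}$ decreases it by $(1+d)\phi_l-w(e^{\phi_l}-1)$. Truncation at $1+1/L$ does not increase it. Therefore, pointwise,

$$\sum_{\text{firings}}\phi_{l-1}\ge F_l+dF_l-d^2 .$$

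Choose $d$ to be $F_l/2$ clipped to $[-1,1/L]$. If $F_l\le2/L$, the right side equals $\bar F_l+\bar F_l^2/4$. Otherwise, it is at least $F_l+F_l/(2L)$. In both cases it is at least

$$\psi_l:=\bar F_l+5\alpha\bar F_l^2,\qquad\text{and}\qquad|\psi_l|\le2|\bar F_l|.$$

Together with (7) and (8), this gives

$$\sigma E_l\le S_l[\bar F_l]-S_{l-1}[\psi_l]+\sigma.\tag{9}$$

**Step 2: concentration.** For a fixed function $f$ and $\gamma>0$ with $\gamma|f|\le1$, the Poisson moment generating function gives

$$\Pr\Big[(S_l-\mu)[f]>\gamma\,\mu[f^2]+\frac u{\gamma s}\Big]\le e^{-u}.\tag{10}$$

Fix the caller's randomness and all samples except $S_l$. This sample enters only the checks at levels $l$ and $l+1$. A *script* specifies which of those checks fire, and so determines the entire run. Its length is the sum of the lengths of its firings.

In any run, the sum of $e^{-\mathrm{len}}$ over the checks at these two levels is at most $4e^{3\Lambda}e^{-4\Lambda}\le1/2$. Each nonempty script arises by appending one later firing to a shorter script. Hence the sum of $e^{-\text{length}}$ over all scripts is at most $2$. The actual run follows a script of length $E_l+E_{l+1}$.

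For every script, apply (10) to its functions $\bar F_l$ and, if $l<L$, $-\psi_{l+1}$. Use $\gamma=\alpha$ and let $u$ be the script's length plus $\Lambda$. Except with total probability $4Le^{-\Lambda}$, the following hold for all $2\le l\le L$:

$$S_l[\bar F_l]\le\mu[\bar F_l]+\alpha\mu[\bar F_l^2]+\frac\sigma{10}(E_l+E_{l+1}+\Lambda),$$

$$S_{l-1}[\psi_l]\ge\mu[\psi_l]-4\alpha\mu[\bar F_l^2]-\frac\sigma{10}(E_{l-1}+E_l+\Lambda).$$

Poisson tail bounds also give $S_l(z)\le3$ for all $l,z$, and $S_1(Z)\le3\mu(Z)$, except with probability $2e^{-\Lambda}$.

**Step 3: geometric decay.** Substitute these bounds into (9). The terms involving $\mu$ cancel, leaving

$$8E_l\le E_{l-1}+E_{l+1}+3\Lambda\qquad(2\le l\le L).$$

At the first level, (9) gives $E_1\le3A\mu(Z)/\sigma+1\le e^{2\Lambda}$.

Put $\Delta_l=E_l-4^{1-l}e^{2\Lambda}-\Lambda/2$. Then $8\Delta_l\le\Delta_{l-1}+\Delta_{l+1}$ for $2\le l\le L$, and $\Delta_1,\Delta_{L+1}\le0$. These numbers cannot have a positive maximum. Thus

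$$E_l\le4^{1-l}e^{2\Lambda}+\Lambda/2.$$

In particular, $E_L<4\Lambda$, so level $L$ never fires. There are at most $e^{2\Lambda}$ firings in total, and therefore at most $T+e^{2\Lambda}$ submissions. This proves part 1.

**Step 4: accepted lists.** For $S_L$, the actual run follows the empty script. Apply (10), with $\gamma=1$ and $u=\mathrm{len}(H)+\Lambda$, to each function $-\phi$ in that script. Except with probability $e^{-\Lambda}$, every tested function satisfies

$$\mu[\phi-\phi^2]\le S_L[\phi]+\sigma\,\mathrm{len}(H).\tag{11}$$

Put $u_l=\phi_l/W_l$. We have $W_l\le3$, and $v\le e^v-1\le v+v^2$ for $|v|\le1$. Thus $u_l\le u_{l-1}\le u_l+3u_l^2$ whenever $|\phi_l|\le1$. Since $|\phi|\le1/(24L)$, downward induction gives

$$\phi\le u_l\le\phi+12(L-l)\phi^2,\qquad|u_l|\le2|\phi|,\qquad|\phi_l|\le1.$$

If the list is accepted, (7) fails at every level. Sum these inequalities and use $e^{\phi_l}-1=W_lu_{l-1}$ to obtain

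$$S_L[\phi]\le Q[\phi+12L\phi^2]+L\sigma\,\mathrm{len}(H).$$

Combining this with (11) yields $\Psi(P,f_H)\le96L^2\sigma\,\mathrm{len}(H)$.

If $P\in H$, then (6) provides $P'\in H$ with $h^2(\tilde nP',\nu)\le48L^2\sigma\,\mathrm{len}(H)$. The same argument for the set $\mathcal P$ bounds $h^2(\tilde nq,\nu)$ by the same quantity. The triangle inequality gives

$$d_n^2(P',q)\le h^2(\tilde nP',\tilde nq)\le192L^2\sigma\,\mathrm{len}(H)\le\frac{\lambda(H)+\Lambda}{\Lambda^2}.$$

This proves part 3.

**Step 5: annotation count.** Each newly activated cell costs a $\mathrm{Poisson}(sL/N)$ number of annotations, independently of the past. Ville's inequality shows that, except with probability $e^{-\Lambda}$, the first $k$ cells cost at most $2ksL/N+\Lambda$ for every $k$. There are at most $2N\sum_xn_x$ active cells. This proves part 2.

The total failure probability is at most $(4L+4)e^{-\Lambda}\le\delta$. ∎

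### B.3 Proof of Theorem 3.3

Let $\mathcal N(K,K')$ be the least number of translates of $K'$ that cover $K$, and let $\mathbb B$ be the Euclidean unit ball. We use the entropy duality theorem of Artstein, Milman & Szarek (2004). It states that there are absolute constants $a_1,a_2>0$ such that every origin-symmetric convex body $K$, in every dimension, satisfies

$$\log\mathcal N(\mathbb B,a_1K^\circ)\le a_2\log\mathcal N(K,\mathbb B).$$

**Nets of directions.** Suppose no cheap packing exists at $(g_t,q,n)$. Define the compact convex sets

$$V_R=\{g_t(P')-g_t(q):d_n^2(P',q)\le R\}.$$

Each contains the origin. Any subset of $V_R$ with pairwise distances above $\varepsilon_1$ has at most $e^R$ points, since a larger one would give a cheap packing. Thus $V_R-V_R$ is covered by at most $e^{2R}$ balls of radius $2\varepsilon_1$.

Let $R_k=2^{k-1}$ for $0\le k\le k_*:=\lceil2\Lambda\rceil$. Apply duality to $(V_{R_k}-V_{R_k})/(2\varepsilon_1)$ within its linear span. For an absolute constant $c_1\ge1$, we obtain sets $\mathcal U_k$ with $|\mathcal U_k|\le e^{c_1R_k}$ and the following property. Every unit vector $u$ has some $u_k\in\mathcal U_k$ with

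$$|\langle u-u_k,v\rangle|\le c_1\varepsilon_1\qquad\text{for all }v\in V_{R_k}.\tag{12}$$

Since $e^{R_0}<2$, we have $V_{R_0}\subseteq\varepsilon_1\mathbb B$. We may therefore take $\mathcal U_0=\{0\}$.

**The list.** For $k<k_*$, $w\in\mathcal U_k$, and $w'\in\mathcal U_{k+1}$, list the set

$$H(k,w,w')=\{P'\in\mathcal P:\langle w'-w,\ g_t(P')-g_t(q)\rangle\ge3c_1\varepsilon_1\}$$

if it is nonempty. Give it length $\lambda=3c_1R_k+\log k_*$. These sets form a coded list, and $(\lambda+\Lambda)/\Lambda^2\le R_k$.

**Accuracy.** By Proposition 1, Algorithm 1 is a valid caller for Proposition 2. Work on the event in that proposition, and suppose the list is accepted. Let $v=g_t(P)-g_t(q)\ne0$, put $u=v/\|v\|$, and choose $u_k$ by (12).

On $V_{R_k}$, the functional $\langle u_{k+1}-u_k,\cdot\rangle$ is at most $2c_1\varepsilon_1$. Hence $H(k,u_k,u_{k+1})$ contains no point with $d_n^2(\cdot,q)\le R_k$. By part 3 of Proposition 2, it does not contain $P$.

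Also, $d_n^2(P,q)\le e^\Lambda\le R_{k_*}$, so $v\in V_{R_{k_*}}$. It follows that

$$\|v\|=\langle u-u_{k_*},v\rangle+\sum_{k<k_*}\langle u_{k+1}-u_k,v\rangle\le(3k_*+1)c_1\varepsilon_1\le\varepsilon.$$

The annotation bound follows from Proposition 1 and part 2 of Proposition 2. ∎

### B.4 Proof of Theorem 3.4

Identify each $\mathcal Y_x$ with $\{\pm1\}$, and each expert with its vector of means in $[-1,1]^N$. Then $g_t(P)$ equals a constant plus $AP$, for a known $p\times N$ matrix $A$.

Let $\mathsf D=\operatorname{diag}(n)$ and $\mathcal G=\{\Gamma\succeq0:\Gamma_{xx}\le1\text{ for all }x\}$. Find a saddle point $(B,\Gamma)$ of

$$V=\min_B\max_{\Gamma\in\mathcal G}\Big\{\operatorname{tr}\big((A-B)\Gamma(A-B)^\top\big)+\operatorname{tr}\big(B\mathsf D^{-1}B^\top\big)\Big\}.$$

One exists because the objective is convex and coercive in $B$, and affine on the compact set $\mathcal G$. Minimizing over $B$ gives

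$$V=\operatorname{tr}(A\Sigma A^\top),\qquad\Sigma=\Gamma-\Gamma(\Gamma+\mathsf D^{-1})^{-1}\Gamma.$$

The matrix $\Sigma$ satisfies $0\preceq\Sigma\preceq\Gamma$ and $\Sigma\preceq\mathsf D^{-1}$. Put $\varepsilon_2=3\Lambda\varepsilon_1$. We replace lines 2 and 3 of Algorithm 1 as follows.

**Raise while $V>\varepsilon_2^2$.** Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma^{1/2}A^\top A\Sigma^{1/2}$. They sum to $V$, and $\sum_{k\le N}1/k\le\Lambda$. Some $k$ therefore satisfies $k\lambda_k\ge\varepsilon_2^2/\Lambda$.

Let the columns of $U$ be the top $k$ orthonormal eigenvectors, and put $W=\Sigma^{1/2}U$. Use the squared row norms of $W$ as scores:

$$\mathcal I_x=\|W_x\|^2\le1,\qquad\sum_xn_x\mathcal I_x=\operatorname{tr}(W^\top\mathsf DW)\le k.$$

We verify (R1) and (R2). For $\xi\in\{\pm1\}^k$, put $P^\xi=W\xi/\sqrt{2\Lambda}$. By Hoeffding's inequality, at least three quarters of the sign vectors satisfy $(P^\xi_x)^2\le\mathcal I_x$ for every $x$. These vectors give valid experts, with

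$$h^2(P^\xi_x,\mathrm{Unif})\le(P^\xi_x)^2\le\mathcal I_x.$$

A Hamming ball of radius $k/8$ contains at most an $e^{-0.28k}$ fraction of the cube. Select valid sign vectors greedily, starting from a pair $\pm\xi$. This gives $J\ge\max\{2,\frac34e^{0.28k}\}$ vectors at pairwise Hamming distance at least $k/8$. In particular, $\log J\ge k/8$. For any two of them,

$$\|A(P^\xi-P^{\xi'})\|^2\ge\frac{k\lambda_k}{4\Lambda}\ge\frac{\varepsilon_2^2}{4\Lambda^2}>\varepsilon_1^2 .$$

They form a packing, and (R1) and (R2) hold with the uniform expert as base point. The algorithm does not need to construct this packing. Proposition 1 applies unchanged.

**Check when $V\le\varepsilon_2^2$.** Express $B$ in an orthonormal basis of its range, so that it has at most $N$ nonzero rows $B_i$. Put $v_i=B_i\mathsf D^{-1}B_i^\top$. Then $\sum_iv_i\le\varepsilon_2^2$. Submit the nonempty sets among

$$\{P':\pm B_i(P'-q)\ge3\sqrt{v_i}\},$$

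each with length $\log(2N)$.

Since $(P'_x-q_x)^2\le8h^2(P'_x,q_x)$, Cauchy–Schwarz gives $|B_i(P'-q)|\le\sqrt{8v_i}\,d_n(P',q)$. Every point of a listed set thus has $d_n^2(P',q)>1$. On acceptance, Proposition 2 excludes $P$ from all of these sets. Hence $\|B(P-q)\|\le3\varepsilon_2$.

Finally, $(P-q)(P-q)^\top/4\in\mathcal G$, so $\|(A-B)(P-q)\|\le2\varepsilon_2$. Therefore

$$\|g_t(P)-g_t(q)\|\le5\varepsilon_2\le\varepsilon.$$

The annotation bound follows as before. The numbers of raises and submissions, and the size of $Z$, are all $e^{O(\Lambda)}$. Each list has $O(N)$ sets. Each test in (6), and each saddle point above, is obtained from convex programs of polynomial size. ∎
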